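\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}

\allowdisplaybreaks[1]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\osc}{osc}
\numberwithin{equation}{section}

\begin{document}

\title{An Arithmetic Obstruction to Pathwise Optimality\\ in Feldman's Bandit Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Lin and Zhang proved that the myopic strategy stochastically maximizes the number of wins at each fixed time in Feldman's two-armed bandit. We determine when it stochastically maximizes the whole path of cumulative wins. For win probabilities $0<\beta<\alpha<1$ and any nondegenerate prior, this happens if and only if $\alpha/\beta$ is an integer power of $(1-\beta)/(1-\alpha)$. In all other cases no strategy has this property. The criterion extends to any number of arms of two types, under tilted exchangeable priors, and to general payoff laws with a monotone likelihood ratio; for necessity we assume a least payoff, at which the ratio is positive and continuous. We also construct examples in which the myopic probability of missing a goal exceeds the optimal one by an arbitrarily large factor.
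\end{abstract}

\section{Introduction}

In a bandit problem an agent draws payoffs, one at a time, from arms whose laws are only partly known, so that each draw both pays and informs. The subject began with Thompson \cite{Thompson}. One of its few exactly solved models is that of Feldman \cite{Feldman}, in which two laws $F_1,F_2$ are known but their assignment to the arms $X,Y$ is not:
\begin{equation}\label{model}
\begin{array}{rccc}
 & & X & Y\\
(\xi_0) & H_1: & F_1 & F_2\\
(1-\xi_0) & H_2: & F_2 & F_1.
\end{array}
\end{equation}
We call an arm with law $F_1$ \emph{good}. The \emph{myopic strategy} $\M$ always selects an arm with the highest posterior probability of being good. We write $S_n^\theta$ for the total payoff of a strategy $\theta$ in $n$ trials.

For Bernoulli arms with win probabilities $\alpha>\beta$ and $\alpha+\beta=1$, Bradt, Johnson and Karlin \cite{BJK} proved that $\M$ maximizes $E[S_n]$. Feldman \cite{Feldman} removed the restriction on the laws, Kelley \cite{Kelley} treated other two-point priors, and Rodman \cite{Rodman} treated many arms. For independent arms of two types, myopic rules are optimal for discounted payoffs (Banks and Sundaram \cite{BS}) and for the expected time to find a good arm (Katehakis, Ross and Zhao \cite{KRZ}). Nouiehed and Ross \cite{NR} conjectured that, for Bernoulli arms, $\M$ maximizes every probability $P(S_n\ge k)$. Chen, Lin and Zhang \cite{CLZ} proved this for two arms. Their theorem shows more generally that, when $F_1$ stochastically dominates $F_2$, the strategy $\M$ maximizes $E[\varphi(S_n)]$ for every bounded nondecreasing $\varphi$.

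Thus, for each rival $\theta$ and each $n$, there is a coupling under which $S_n^{\M}\ge S_n^\theta$. The strategy $\M$ does not depend on $n$. Can the coupling also be chosen independently of $n$, so that the myopic agent is \emph{never} behind? Equivalently, can $\varphi(S_n)$ in \cite{CLZ} be replaced by any nondecreasing function $\varphi(S_1,\dots,S_n)$ of the path?

The closest earlier work that we know is by Berry and Fristedt \cite{BF}. They studied one functional of the path: the probability that a fortune moving by $\pm1$ reaches a goal before ruin. They proved that $\M$ is optimal for it when $\alpha+\beta=1$ or when one win probability is zero, and they gave a counterexample to its optimality in general. So the answer to our question is sometimes negative. In this paper we find exactly when.

Suppose that $\ell=\ud F_1/\ud F_2$ is positive and nondecreasing. The deciding condition is that, for some $\lambda>1$,
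\begin{equation}\label{L}
\ell\in\{\lambda^{-1},1,\lambda,\lambda^2,\dots\}\quad\text{almost surely.}\tag{L}
\end{equation}
Under \eqref{L}, the myopic agent can be coupled with any rival so as never to be behind. Conversely, suppose that there is a least payoff and that $\ell$ is continuous there. If \eqref{L} fails, then no strategy has this property, whichever nondegenerate prior is fixed. Both statements hold for any number of arms, with the priors \eqref{prior} below.

For Bernoulli arms with $0<\beta<\alpha<1$, Condition \eqref{L} reads
\begin{equation}\label{kappa}
\kappa:=\frac{\log(\alpha/\beta)}{\log\bigl((1-\beta)/(1-\alpha)\bigr)}\in\{1,2,3,\dots\}.
\end{equation}
So the theorem of \cite{CLZ} extends to paths on a countable family of curves in the $(\alpha,\beta)$-plane, and at no other interior point. The first curve is the classical line $\alpha+\beta=1$; the second passes through $(4/7,1/7)$. On all of these curves we also solve the goal problem of \cite{BF}. Off them the loss can be large in ratio: we give Bernoulli examples in which $\M$ misses a goal arbitrarily many times more often than a strategy that ignores all observations.

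For sufficiency we use Feldman's interchange of the first two trials, together with monotonicity in one unnormalized weight, as in \cite{Rodman,CLZ}. The proof in \cite{CLZ} relies on the fact that the interchange leaves the expected utility unchanged. For a utility of the path it leaves a remainder, and our main step is to show that \eqref{L} makes the remainder monotone. For necessity we show that, without \eqref{L}, two posteriors need not merge during a long run of the worst payoff, and we build a utility that detects their difference.

Section \ref{sec:pre} sets up the model and describes how the posterior moves under $\M$. Section \ref{sec:main} gives the lower bound, then the criterion and its proof, and finally the corollaries.

\section{Preliminaries}\label{sec:pre}

Throughout, $F_1\ne F_2$ are laws on $\R$ with the following property.

\medskip
\noindent\textbf{Assumption (M).} Both laws are carried by a Borel set $\cE$, and $F_1(\ud z)=\ell(z)F_2(\ud z)$ for a nondecreasing function $\ell:\cE\to(0,\infty)$.
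\medskip

The next assumption is used only for necessity.

\medskip
\noindent\textbf{Assumption (B).} The set $\cE$ has a least point $z_0$, which lies in the support of $F_2$, and $\ell:\cE\to(0,\infty)$ is continuous at $z_0$.
\medskip

Every pair of laws on $\{0,1,2,\dots\}$ that satisfies (M) also satisfies (B), with $\cE$ the common support. Under (M), for bounded nondecreasing $\varphi$,
\begin{equation}\label{cheb}
\int\varphi(\ell-1)\,\ud F_2=\frac12\iint\bigl(\varphi(u)-\varphi(v)\bigr)\bigl(\ell(u)-\ell(v)\bigr)F_2(\ud u)F_2(\ud v)\ge0,
\end{equation}
and the inequality is strict if $\varphi$ is strictly increasing.

There are $m\ge2$ arms. Those in a random set $G\subset\{1,\dots,m\}$ have law $F_1$, the others have law $F_2$, and all draws are independent given $G$. The prior is an exchangeable law tilted by \emph{weights} $t\in(0,\infty)^m$:
\begin{equation}\label{prior}
P(G=A)=\frac{c_{|A|}\prod_{i\in A}t_i}{K(t)},\qquad K(t)=\sum_{A}c_{|A|}\prod_{i\in A}t_i .
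\end{equation}
Here $c_0,\dots,c_m\ge0$ are fixed, and $c_r>0$ for some $1\le r\le m-1$.

\begin{rem}
Model \eqref{model} with $0<\xi_0<1$ is the case $K(t)=t_1+t_2$. Formula \eqref{prior} also covers exactly one good arm, or exactly one bad arm, with arbitrary positive probabilities for its position. Independent arms correspond to $c_r\equiv1$.
\end{rem}

A strategy $\theta$ selects each arm as a Borel function of the payoffs $Z_1,Z_2,\dots$ received so far. Only the selected arm is observed. Randomized strategies are allowed; they are mixtures of deterministic ones.

When arm $i$ pays $u$, Bayes' formula replaces $t$ by the vector $T_i^ut$, in which $t_i$ is multiplied by $\ell(u)$. Arm $i$ is good with probability $K_i(t)/K(t)$, where $K_i=t_i\,\partial K/\partial t_i$. For $i\neq j$ put
\[
C_{ij}(t)=\sum_{A\not\ni i,j}c_{|A|+1}\prod_{l\in A}t_l>0 .
\]
This does not depend on $t_i$ or $t_j$, and
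\begin{equation}\label{Kij}
K_i(t)-K_j(t)=(t_i-t_j)C_{ij}(t).
\end{equation}
Moreover, if $t$ and $t'$ agree outside $\{i,j\}$ and $t_it_j=t_i't_j'$, then
\begin{equation}\label{Kdiff}
K(t)-K(t')=(t_i+t_j-t_i'-t_j')\,C_{ij}(t).
\end{equation}
By \eqref{Kij}, $\M$ selects an arm of largest weight. We break ties by the smallest index and call the selected arm the \emph{leader}.

A \emph{path utility} on $\R^n$ is a function
\[
\Phi(z)=\varphi(z_1,\,z_1+z_2,\,\dots,\,z_1+\dots+z_n),
\]
where $\varphi$ is bounded, Borel and nondecreasing in each coordinate. An initial fund can be absorbed into $\varphi$.

\medskip
\noindent\textbf{Problem (P).} Find one strategy that maximizes $E[\Phi(Z_1,\dots,Z_n)]$ for every $n$ and every path utility $\Phi$ on $\R^n$.
\medskip

For deterministic $\theta$, let $t^\theta(z)$ be the weight vector after the payoffs $z\in\cE^n$. The payoffs have density $K(t^\theta(z))/K(t)$ with respect to the product measure $F_2^n$. For any bounded Borel $\Phi$ we therefore put
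\begin{equation}\label{W}
W(t,\Phi,\theta):=K(t)\,E[\Phi(Z_1,\dots,Z_n)]=\int\Phi(z)K(t^\theta(z))\,F_2^n(\ud z).
\end{equation}
The bound $K(t^\theta(z))\le K(t)\prod_s\max\{1,\ell(z_s)\}$ justifies every use of Fubini's theorem and dominated convergence below. Since $K$ is symmetric, the law of the myopic payoffs depends neither on the order of the weights nor on how ties are broken.

We write $W(t,\Phi)$ when $\theta=\M$. We write $W^i(t,\Phi)$ when $\theta$ plays arm $i$ and is myopic afterwards, and $W^{ij}(t,\Phi)$ when it plays $i$, then $j$, and is myopic afterwards. If $\theta$ starts with arm $i$ and continues with $\theta[u]$ after the payoff $u$, then
\begin{equation}\label{DP}
W(t,\Phi,\theta)=\int W(T_i^ut,\Phi_u,\theta[u])\,F_2(\ud u),\qquad \Phi_u:=\Phi(u,\cdot).
\end{equation}
If $\Phi$ is a path utility, so is $\Phi_u$.

Given $\lambda>1$, we call the numbers $y_i=\log_\lambda t_i$ \emph{levels}, and write $K[y]=K(t)$ and $K_i[y]=K_i(t)$. A payoff $z$ adds $k(z)=\log_\lambda\ell(z)$ to the level of the arm played. For a real word $k=(k_1,\dots,k_r)$, let $y\cdot k$ be obtained by adding $k_1,\dots,k_r$ in turn to the current leader. The decreasing rearrangement of $y\cdot k$ is continuous in $(y,k)$, because each step sorts the vector and adds to its first entry.

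Let $\Lambda y=y\cdot(-1)$, for vectors of any length. Put $\osc y=\max y-\min y$, and call $y$ \emph{balanced} if $\osc y\le1$. The unit vectors are $e_1,\dots,e_m$. Part 1) of the next lemma is the usual decomposition of a skip-free walk at its running minimum.

\begin{lem}\label{lem:levels}
1) If $k_1,\dots,k_r$ are integers $\ge-1$, there are integers $\sigma,\tau\ge0$, depending only on $k$, such that $y\cdot k=(\Lambda^\sigma y)\cdot(\tau)$ for all $y$.

2) We have $\osc\Lambda y\le\max\{\osc y,1\}$, and $\Lambda^ry$ is balanced for all $r\ge m\osc y$.

3) Suppose that two balanced vectors have the same sum and, after a permutation, are coordinatewise congruent modulo $1$. Then they agree up to a permutation.
\end{lem}

\begin{proof}
1) Use induction on $r$. A leader raised by $\tau\ge0$ is still the leader. So a further letter $k'$ changes $(\sigma,\tau)$ to $(\sigma,\tau+k')$ if $\tau+k'\ge0$. Otherwise $\tau=0$ and $k'=-1$, and the new pair is $(\sigma+1,0)$.

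2) If $y$ is not balanced, $\Lambda$ keeps the minimum, does not raise the maximum, and reduces $\sum_l(y_l-\min y)\le m\osc y$ by $1$. On balanced vectors written in decreasing order, $\Lambda$ acts by
\begin{equation}\label{rotate}
(y_1,\dots,y_m)\mapsto(y_2,\dots,y_m,y_1-1),
\end{equation}
and the result is balanced.

3) Arrange that $y-y'\in\Z^m$. If $y\ne y'$, there are $i,j$ with $y_i\ge y_i'+1$ and $y_j\le y_j'-1$. Then $(y_i-y_j)+(y_j'-y_i')\ge2$, so balance forces equality throughout. Hence $y_i=y_j'$ and $y_j=y_i'$. Exchanging $y_i'$ and $y_j'$ preserves the congruences and reduces the number of disagreements. Repeat until none is left.
\end{proof}

\section{Main results}\label{sec:main}

We begin with a lower bound. In the following model $\M$ maximizes the probability of being ahead at the end, by \cite{CLZ}. We ask instead for the probability of being ahead at some time.

\begin{thm}\label{thm:ratio}
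Let $N\ge1$ be an integer, $n=2N+3$ and $\varepsilon=2^{-N}n^{-2}$. In Model \eqref{model}, let a win pay $1$ and a loss pay $-N$, with win probabilities $\alpha=1-\varepsilon$ and $\beta=\frac12$, and let $\xi_0=2^N/(2^N+1)$. Let $\theta$ play $Y$ once and $X$ ever after. Then
\[
P\Bigl(\max_{s\le n}S_s^{\M}\le0\Bigr)\ \ge\ \frac{N+1}{8}\,P\Bigl(\max_{s\le n}S_s^{\theta}\le0\Bigr)>0 .
\]
\end{thm}

\begin{proof}
With at most two losses, $S_n\ge1$. So $\theta$ can miss the goal only if $Y$ loses and then $X$ loses at least twice. This has probability at most $\varepsilon$ under $H_2$ and at most $n^2\varepsilon^2/2$ under $H_1$. Thus the probability that $\theta$ misses, which is clearly positive, is at most $\frac32\varepsilon/(2^N+1)$.

The initial weights are $(2^N,1)$. A win multiplies a weight by $2\alpha>1$, and a loss multiplies it by $2\varepsilon$. The strategy $\M$ starts with $X$. After a loss the weight of $X$ is $2^{N+1}\varepsilon<1$, so $\M$ moves to $Y$. Suppose that $Y$ wins $r\le N$ times and then loses. Its weight is now $(2\alpha)^r2\varepsilon<2^{N+1}\varepsilon$, so $\M$ returns to $X$. If $X$ loses again, the goal is missed, since the fortune has not yet been positive and there can be at most $2N$ wins in all. Counting only $H_2$, we find that $\M$ misses with probability at least
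\[
\frac1{2^N+1}\sum_{r=0}^N\frac{\alpha^r\varepsilon}{4}\ \ge\ \frac{3(N+1)\varepsilon}{16(2^N+1)},
\]
because $\alpha^N\ge1-N\varepsilon\ge\frac34$. Dividing the two bounds gives the claim.
\end{proof}

Both probabilities in Theorem \ref{thm:ratio} are small, and the parameters were chosen to make their ratio large. Our main theorem shows that the failure itself needs no special choice of parameters.

\begin{thm}\label{thm:main}
Assume (M), and fix any $m\ge2$ and any prior of the form \eqref{prior}.

1) If \eqref{L} holds, then $\M$ solves Problem (P).

2) If (B) holds and \eqref{L} fails, there are an $n$ and a path utility on $\R^n$ for which $\M$ is not optimal. Moreover, no strategy is optimal for all path utilities on this $\R^n$.
\end{thm}

\begin{rem}
Here is a small instance of part 2). Take Bernoulli arms in \eqref{model} with $\alpha=\frac34$, $\beta=\frac12$ and $\xi_0=\frac35$, and the event $\{S_1\ge1\text{ or }S_4\ge2\}$. Compare $\M$ with the strategy that starts with $Y$ and is myopic afterwards. The event is missed on the words $0000$, $0001$, $0010$ and $0100$. Each of the first three has the same probability under both strategies. The last has probability $18/640$ under $\M$ and $17/640$ under its rival.
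\end{rem}

Part 1) rests on three lemmas. For an arm $i$, let $j=j(i,t)$ be the leader among the other arms; it does not depend on $t_i$. Put
\[
\Delta_i=W^i-W^j,\qquad \Delta_i^+=\Delta_i\,I_{\{t_i\ge t_j\}},\qquad \Delta_i^-=\Delta_i\,I_{\{t_i<t_j\}}.
\]
By symmetry, $\Delta_i=0$ when $t_i=t_j$. Since one of $i,j$ has the largest weight,
\begin{equation}\label{pm}
W-W^j=\Delta_i^+,\qquad W^i-W=\Delta_i^- .
\end{equation}
The first lemma is the recurrence of Feldman and of \cite[Lemma 3.5]{CLZ} with an additional term, which vanishes when the utility depends on $S_n$ alone.

\begin{lem}\label{lem:rec}
Let $\Phi$ be a path utility on $\R^n$, $n\ge2$, and put $\Psi_{uv}=\Phi(u,v,\cdot)-\Phi(v,u,\cdot)$. Then $\Psi_{uv}\ge0$ for $u>v$, and
\begin{equation}\label{rec}
\begin{aligned}
\Delta_i(t,\Phi)={}&\int\bigl[\Delta_i^+(T_i^ut,\Phi_u)+\Delta_i^-(T_j^ut,\Phi_u)\bigr]F_2(\ud u)\\
&+\iint_{u>v}\bigl[W(T_i^uT_j^vt,\Psi_{uv})-W(T_i^vT_j^ut,\Psi_{uv})\bigr]F_2(\ud u)F_2(\ud v).
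\end{aligned}
\end{equation}
\end{lem}

\begin{proof}
Exchanging the first two payoffs changes only the first partial sum, which gives the sign of $\Psi_{uv}$. Write
\[
\Delta_i=(W^i-W^{ij})+(W^{ji}-W^j)+(W^{ij}-W^{ji}).
\]
By \eqref{DP}, the first two brackets are the integrals of $(W-W^j)(T_i^ut,\Phi_u)$ and $(W^i-W)(T_j^ut,\Phi_u)$. Since $j(i,T_i^ut)=j$, formula \eqref{pm} turns them into the first line of \eqref{rec}. The third bracket is
\[
\iint\bigl[W(T_i^uT_j^vt,\Phi(u,v,\cdot))-W(T_i^vT_j^ut,\Phi(u,v,\cdot))\bigr]F_2(\ud u)F_2(\ud v).
\]
The integrand vanishes for $u=v$. Exchanging the names $u,v$ on $\{u<v\}$, and using the linearity of $W$ in the utility, gives the second line.
\end{proof}

The next lemma is the only place where the arithmetic in \eqref{L} is used.

\begin{lem}\label{lem:key}
Let $a\ge b\ge-1$ be integers, and let $k$ be a word of integers $\ge-1$. Let $j$ be the leader among the arms other than $i$, and put
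\[
p=y+ae_i+be_j,\qquad q=y+be_i+ae_j .
\]
Then $K[p\cdot k]-K[q\cdot k]$ is nondecreasing in $y_i$ when the other levels are fixed.
\end{lem}

\begin{proof}
The function is continuous. Exclude the discrete set of values $y_i$ that are congruent modulo $1$ to another level. Then arm $i$ is never involved in a tie, both sequences of leaders are locally constant in $y_i$, and the derivative is $(\log\lambda)(K_i[p\cdot k]-K_i[q\cdot k])$. We show that this is nonnegative.

Write $p_{-i}$ for the multiset of the coordinates of $p$ other than $p_i$. Call a pair $(p,q)$ \emph{$d$-related}, for an integer $d\ge0$, if
\[
p_i=q_i+d,\qquad p_{-i}=\Lambda^dq_{-i}.
\]
The pair in the statement is $(a-b)$-related. Indeed, each of the values $y_j+a,\dots,y_j+b+1$ is at least $y_j$, so all $a-b$ lowerings of $q_{-i}$ may be applied to arm $j$.

In a $d$-related pair, if $i$ leads $q$, then $i$ leads $p$. Apply $\Lambda$ to both vectors. If $i$ leads both or neither, the pair stays $d$-related. If $i$ leads $p$ only, then $d\ge1$ and the pair becomes $(d-1)$-related. Hence, with $\sigma,\tau$ from Lemma \ref{lem:levels}, the vectors $p'=\Lambda^\sigma p$ and $q'=\Lambda^\sigma q$ are $d$-related for some $d\ge0$.

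Relabel the arms other than $i$, separately in $p'$ and in $q'$, in decreasing order of level. This does not affect $K_i$, and it gives
\begin{equation}\label{dom}
p_l'\le q_l'\ \ \text{for all }l\ne i,\qquad \sum_lp_l'=\sum_lq_l' .
\end{equation}
It remains to add $\tau$ to both leaders. Either they have the same label, or the leader of $p'$ is $i$ and that of $q'$ is not. In both cases \eqref{dom} also holds for the resulting vectors $p'',q''$. Taking complements, we get $\sum_{l\in A}p_l''\ge\sum_{l\in A}q_l''$ for every $A\ni i$. Therefore $K_i[p'']\ge K_i[q'']$, term by term.
\end{proof}

\begin{lem}\label{lem:mono}
Under \eqref{L}, $\Delta_i(t,\Phi)$ is nondecreasing in $t_i$ for every path utility $\Phi$. Consequently $W^i(t,\Phi)\le W(t,\Phi)$ for all $i$ and $t$.
\end{lem}

\begin{proof}
Recall that $\Delta_i=0$ at $t_i=t_j$. So whenever $\Delta_i$ is nondecreasing in $t_i$, we have $\Delta_i^+=\max\{\Delta_i,0\}$ and $\Delta_i^-=\min\{\Delta_i,0\}$. Both are then nondecreasing in $t_i$, and $W^i\le W$ by \eqref{pm}.

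We prove monotonicity by induction on $n$. For $n=1$, \eqref{W} and \eqref{Kij} give
\[
\Delta_i(t,\Phi)=(t_i-t_j)\,C_{ij}(t)\int\Phi(\ell-1)\,\ud F_2 ,
\]
and \eqref{cheb} applies. For $n\ge2$, the first line of \eqref{rec} is nondecreasing in $t_i$ by the induction hypothesis. By \eqref{W}, the second line is an integral of the quantities $K[p\cdot k]-K[q\cdot k]$ of Lemma \ref{lem:key}, with $a=k(u)\ge b=k(v)$, against the nonnegative function $\Psi_{uv}$. So it is nondecreasing too.
\end{proof}

We now prepare part 2). For the next two lemmas, assume that (B) holds and \eqref{L} fails. Translating all payoffs preserves the class of path utilities, so let $z_0=0$. Since $\ell$ is nondecreasing with mean $1$ and $F_1\neq F_2$, we have $\ell(0)<1$. Take $\lambda=1/\ell(0)$. Then $k(z)\ge k(0)=-1$, and the set
\[
\cN=\{z\in\cE:k(z)\notin\Z\}
\]
has positive measure. We first consider levels such that
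\begin{equation}\label{start}
y_1>y_2\ge\dots\ge y_m\ge y_1-1,\qquad y_1-y_2<1 .
\end{equation}
We compare $\M$ with the \emph{rival} that plays arm $2$ and is myopic afterwards. For a word $k$ of length $n$ put
\[
\delta(k)=K[y\cdot k]-K[(y+k_1e_2)\cdot(k_2,\dots,k_n)].
\]
We regard $\delta$ also as a function of the payoffs, through $k_s=k(z_s)$. By \eqref{W},
\begin{equation}\label{gain}
W^2(t,-f)-W(t,-f)=\int f\delta\,\ud F_2^n
\end{equation}
for bounded Borel $f$. Let $\delta_n(a)=\delta(-1,a,-1,\dots,-1)$, the word having length $n$.

\begin{lem}\label{lem:osc}
Assume \eqref{start}. For all $n_0$ and $a_{\max}$ there is an $n_1$ with the following property. Every $a\notin\Z$ with $|a|\le a_{\max}$ satisfies $\delta_n(a)>0$ for some $n\in[n_0,n_1]$.
\end{lem}

\begin{proof}
After the letters $-1,a$, the levels of $\M$ are $p=y-e_1+ae_2$ and those of the rival are $q=y+ae_1-e_2$. Let $d=y_1-y_2\in(0,1)$, let $b\in(0,1)$ be the fractional part of $a$, and put $w=y_2+\max\{d,b\}$. For $l\ge3$ let $y_l^*\in[w,w+1)$ be congruent to $y_l$ modulo $1$. Define
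\begin{align*}
p^*&=(w,\ y_2+1+\min\{d,b\},\ y_3^*,\dots,y_m^*),\\
q^*&=(y_2+1,\ y_2+d+b,\ y_3^*,\dots,y_m^*).
\end{align*}
All coordinates lie in $[w,w+1]$, so both vectors are balanced. Up to permutation, $p^*$ is congruent to $p$ and $q^*$ is congruent to $q$. Also $p_1^*+p_2^*=q_1^*+q_2^*$, and both $q_1^*$ and $q_2^*$ lie strictly between $p_1^*$ and $p_2^*$.

For an integer $J$ put $r=\sum_l(p_l-p_l^*)+mJ$. This is an integer, and $r-mJ$ is bounded uniformly for $|a|\le a_{\max}$. Fix $J$ so large that, for all these $a$, we have $r\ge n_0$ and both $\Lambda^rp$ and $\Lambda^rq$ are balanced. By Lemma \ref{lem:levels}, these two vectors are permutations of $p^*-J\mathbf 1$ and $q^*-J\mathbf 1$. Hence
\[
\delta_{r+2}(a)=K[p^*-J\mathbf 1]-K[q^*-J\mathbf 1]>0,
\]
by \eqref{Kdiff} and the strict convexity of $s\mapsto\lambda^s$.
\end{proof}

\begin{lem}\label{lem:dev}
Assume \eqref{start}. There are an $n$ and bounded, continuous, nonincreasing functions $g,h:\R\to[0,\infty)$ such that $W^2(t,\Phi)>W(t,\Phi)$ for the path utility
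\[
\Phi(z)=-g(z_1)\,h(z_1+\dots+z_n).
\]
\end{lem}

\begin{proof}
We make the integral in \eqref{gain} positive for $f=-\Phi$. We may let $g$ or $h$ be the indicator of a half-line $(-\infty,c]$, since this is a bounded pointwise limit of functions of the required kind. Let $z_*$ be the least point of the support of $F_2$ restricted to $\cN$.

\emph{Case 1: $z_*=0$.} Let $\nu\ge2$ be the number of levels above $y_1-1$, and put $n=\nu+1$. By (B), choose $\varepsilon>0$ such that
\[
k(z)<-1+\min\{y_1-y_2,\ y_\nu-y_1+1\}\quad\text{on }\cE\cap[0,\varepsilon].
\]
Such a payoff moves arm $1$ into $[y_1-1,y_\nu)$, and moves any other arm below $y_1-1$. So when all payoffs are at most $\varepsilon$, $\M$ plays $1,2,3,\dots,\nu,1$ and the rival plays $2,1,3,\dots,\nu,1$. By \eqref{Kdiff},
\[
\delta=C\,\bigl(\ell(z_2)-\ell(z_1)\bigr)\bigl(t_2-t_1\ell(z_n)\bigr),
\]
where $C>0$ depends only on $z_3,\dots,z_\nu$. The last factor is positive, because $y_1+k(z_n)<y_\nu\le y_2$.

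Take $h=I_{(-\infty,\varepsilon]}$ and any bounded, positive, continuous, strictly decreasing $g$. Symmetrizing in $z_1,z_2$ gives
\[
\int f\delta\,\ud F_2^n=\frac12\int_{\sum z_s\le\varepsilon}C\bigl(g(z_1)-g(z_2)\bigr)\bigl(\ell(z_2)-\ell(z_1)\bigr)\bigl(t_2-t_1\ell(z_n)\bigr)\ud F_2^n .
\]
The integrand is nonnegative. If the integral vanished, $\ell$ would be almost surely constant on $[0,\varepsilon/n]$. By (B) the constant would be $\ell(0)$, which contradicts $z_*=0$.

\emph{Case 2: $z_*>0$.} Delete the null set $\cN\cap[0,z_*)$ from $\cE$. By (B) there is $\rho\in(0,z_*)$ such that $k=-1$ on $\cE\cap[0,\rho]$. There is also $\varepsilon_0\in(0,\rho)$ such that $k$ is bounded on $\cE\cap[0,z_*+\varepsilon_0]$. This follows from monotonicity, since either $\cE$ has a point above $z_*$ or $z_*$ is its largest point. For $0<\varepsilon\le\varepsilon_0$ let $f$ be the indicator of
\[
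D=\{z_1\le\rho,\ z_1+\dots+z_n\le z_*+\varepsilon\}.
\]
On $D\cap\cE^n$ we have $k_1=-1$, and there are three possibilities.

(i) $k_2=-1$. Both strategies then have levels $y-e_1-e_2$ after two trials, so $\delta=0$.

(ii) $k_2$ is a nonnegative integer. Then $z_2>\rho>\varepsilon$, so all other payoffs are below $z_*$ and all letters are integers. The letters are bounded, and at most $2z_*/\rho$ of them differ from $-1$. By Lemma \ref{lem:levels}, the oscillations of both level vectors stay below a constant independent of $n$ and $\varepsilon$. Hence there is an $n_0$, independent of $\varepsilon$, such that for $n\ge n_0$ the word $(k_2,\dots,k_n)$ contains a run of $-1$'s long enough to balance both vectors. At the end of this run both are congruent to $y$ and have the same sum. So they agree up to permutation from then on, and $\delta=0$.

(iii) $z_2\in\cN$. The other payoffs then sum to at most $\varepsilon<\rho$, so $\delta=\delta_n(k(z_2))$.

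Thus, for $n\ge n_0$,
\begin{equation}\label{reduce}
\int_D\delta\,\ud F_2^n=\int_{\cN\cap[z_*,z_*+\varepsilon]}\delta_n(k(u))\,H(z_*+\varepsilon-u)\,F_2(\ud u),
\end{equation}
where $H$ is the distribution function of a sum of $n-1$ independent draws from $F_2$. By (B), $H(s)>0$ for $s>0$.

Suppose first that $z_*\in\cN$ and $z_*$ is an atom. By Lemma \ref{lem:osc}, choose $n\ge n_0$ with $\delta_n(k(z_*))>0$. For a constant $C'$ independent of $\varepsilon$, \eqref{reduce} is at least
\[
H(\varepsilon)\bigl[\delta_n(k(z_*))F_2(\{z_*\})-C'F_2((z_*,z_*+\varepsilon])\bigr],
\]
which is positive for small $\varepsilon$.

Otherwise $\cN\cap\{z_*\}$ is null, and $\cN\cap(z_*,z_*+\varepsilon)$ has positive measure for every $\varepsilon>0$. Take $u_r\in\cN\cap(z_*,z_*+\varepsilon_0)$ decreasing to $z_*$. By Lemma \ref{lem:osc}, a single $n\ge n_0$ satisfies $\delta_n(k(u_r))>0$ for infinitely many $r$. The leaders that determine $\delta_n(a)$ change only at a discrete set of values of $a$, and between these values $\delta_n$ is affine in $\lambda^a$. So $\{\delta_n>0\}$ meets a bounded interval in finitely many intervals. One of them contains infinitely many $k(u_r)$. Since $k$ is monotone, this interval contains $k(u)$ for all $u\in\cE\cap(z_*,z_*+\varepsilon]$, if $\varepsilon$ is small. Then \eqref{reduce} is positive.
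\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
1) We use induction on $n$, for all $t$ at once; the case $n=0$ is trivial. If a deterministic strategy $\theta$ starts with arm $i$, then \eqref{DP}, the induction hypothesis and Lemma \ref{lem:mono} give
\[
W(t,\Phi,\theta)\le\int W(T_i^ut,\Phi_u)\,F_2(\ud u)=W^i(t,\Phi)\le W(t,\Phi).
\]

2) We first show that, from the given prior, $\M$ comes arbitrarily close to a state satisfying \eqref{start}. The support of the law of $(Z,k(Z))$ under $F_2$ contains $(0,-1)$, by (B). It also contains a point $(u,a)$ with $a\notin\Z$, since $F_2(\cN)>0$. We form a word from these two pairs and let its second components act on the initial levels. If the initial levels are all congruent modulo $1$, begin with $(u,a)$; otherwise begin with the empty word. In either case the resulting levels are not all congruent. Now append copies of $(0,-1)$. The levels become balanced, and by \eqref{rotate} the two highest are incongruent at some later time. Stop there. The sorted levels $y$ then satisfy \eqref{start}.

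Let $r$ be the length of this word and $x_0$ the sum of its first components. The law of the first $r$ myopic payoffs is equivalent to $F_2^r$, and the sorted levels depend continuously on the letters. So under $\M$ the pair formed by $S_r$ and the sorted levels falls in any given neighbourhood of $(x_0,y)$ with positive probability.

Take $n,g,h$ from Lemma \ref{lem:dev} for this $y$, and consider the path utility
\[
-g(S_{r+1}-x_0)\,h(S_{r+n}-x_0)
\]
on $\R^{r+n}$. Suppose that after $r$ trials $S_r=x_0+x$ and the sorted weights are $t'$. Playing the second-ranked arm once, and myopically afterwards, changes the conditional expected utility by
\[
\frac{W^2(t',\Phi^x)-W(t',\Phi^x)}{K(t')},\qquad \Phi^x(z)=-g(x+z_1)\,h(x+z_1+\dots+z_n).
\]
This is continuous in $(x,t')$ by dominated convergence. It is positive when $x=0$ and the levels are $y$, and hence on a neighbourhood of that point. The strategy that deviates from $\M$ in this way on that neighbourhood is strictly better than $\M$.

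Finally, suppose that some $\theta$ is optimal for all path utilities on $\R^{r+n}$. Let $\varphi$ be bounded and strictly increasing, and let $s\le r+n$. Given the first $s-1$ trials and the arm selected in trial $s$, the expectation of $\varphi(S_s)$ is
\[
\int\varphi(S_{s-1}+v)\,F_2(\ud v)+\pi\int\varphi(S_{s-1}+v)\bigl(\ell(v)-1\bigr)F_2(\ud v),
\]
where $\pi$ is the posterior probability that this arm is good. The last integral is positive by \eqref{cheb}. So optimality for $\varphi(S_s)$ forces $\theta$ to select an arm of largest weight in trial $s$, almost surely. This holds for every $s\le r+n$, so the payoffs of $\theta$ have the same law as those of $\M$. That contradicts the previous paragraph.
\end{proof}

We now return to couplings. We use the following form of Strassen's theorem \cite{Strassen,KKO}. Two real random sequences $(U_s)$ and $(V_s)$ can be coupled so that almost surely $U_s\ge V_s$ for all $s$ if and only if $E\varphi(U_1,\dots,U_n)\ge E\varphi(V_1,\dots,V_n)$ for all $n$ and all bounded, Borel, coordinatewise nondecreasing $\varphi$. With Theorem \ref{thm:main} it gives the first corollary at once.

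\begin{cor}\label{cor:coupling}
Assume (M), and fix a prior \eqref{prior}. If \eqref{L} holds, then for every strategy $\theta$ the payoff sequences of $\M$ and $\theta$ can be coupled so that
\[
P\bigl(S_n^{\M}\ge S_n^\theta\text{ for all }n\ge1\bigr)=1 .
\]
If (B) holds and \eqref{L} fails, then neither $\M$ nor any other strategy has this property.
\end{cor}

\begin{cor}\label{cor:families}
Fix any $m\ge2$ and any prior \eqref{prior}.

1) For Bernoulli laws with $0<\beta<\alpha<1$, Problem (P) has a solution if and only if the number $\kappa$ in \eqref{kappa} is an integer. In that case, with payoffs $\pm1$, $\M$ also maximizes the probability of reaching any given goal before any given ruin level, with or without a deadline.

2) For Poisson laws with means $\mu_1>\mu_2>0$, Problem (P) has a solution if and only if $\log(\mu_1/\mu_2)/(\mu_1-\mu_2)$ is an integer.

3) For two distinct exponential laws, Problem (P) has no solution.
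\end{cor}

\begin{proof}
In each case (M) and (B) hold when $F_1$ is the law with the larger mean, and the only possible $\lambda$ in \eqref{L} is $1/\ell(z_0)$. For Bernoulli laws, $\ell$ takes the values $(1-\alpha)/(1-\beta)$ and $\alpha/\beta$. For Poisson laws, $\log\ell(z)=z\log(\mu_1/\mu_2)-(\mu_1-\mu_2)$. For exponential laws, $\ell(Z)$ has no atoms. Theorem \ref{thm:main} now gives the three criteria. A path lying above one that reaches the goal before ruin also does so, and no later. So the statement about goals follows from Corollary \ref{cor:coupling}.
\end{proof}

We have not proved that \eqref{L} is necessary without (B). The normal laws fall outside (B) and can be treated directly. They have the same reflection symmetry as Bernoulli laws with $\alpha+\beta=1$, but the conclusion is the opposite.

\begin{prop}
In Model \eqref{model} let $F_1=N(\mu,1)$ and $F_2=N(-\mu,1)$ with $\mu>0$, and let $\frac12<\xi_0<1$. For all large $T$, $\M$ does not maximize $P(S_1>-T\text{ or }S_3>-3T)$.
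\end{prop}

\begin{proof}
Write $\xi_0/(1-\xi_0)=e^{2\mu x}$, so that $x>0$. Up to a constant independent of the strategy, three payoffs have density $e^{-|z|^2/2}\cosh\bigl(\mu(x\pm z_1\pm z_2\pm z_3)\bigr)$, with $+$ for a play of $X$ and $-$ for a play of $Y$. Let the rival play $Y$ first and be myopic afterwards. Let $\gamma(z)$ be the hyperbolic cosine for $\M$ minus that for the rival. We must show that $\int_De^{-|z|^2/2}\gamma(z)\,\ud z>0$, where
\[
D=\{z_1\le-T,\ z_1+z_2+z_3\le-3T\}.
\]

Put $w=z+T\mathbf 1$ and let $T>\max\{4x,8\}$. In the box $\max_s|w_s|\le T/4$, $\M$ starts with $X,Y$ and the rival starts with $Y,X$. So
\[
\gamma(z)=\cosh\bigl(\mu(|x+z_1-z_2|+z_3)\bigr)-\cosh\bigl(\mu(|x-z_1+z_2|+z_3)\bigr)
\]
there, and both arguments are negative. Hence, in the box, $\gamma$ is antisymmetric in $z_1,z_2$ and positive for $z_1<z_2$. The part of $D$ in the box with $z_2\le-T$ contributes zero, and $\gamma>0$ on the part with $z_2>-T$. On the cube $w\in[-2,-1]\times[0,1]\times[-1,0]$, which lies in $D$, we have $\gamma\ge\cosh(2\mu\min\{x,1\})-1$. The box therefore contributes at least $e^{-3T^2/2-O(T)}$.

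On $D$ we have $\sum_sw_s\le0$, so $|z|^2\ge3T^2+|w|^2$. Also $|\gamma|\le e^{\mu(x+3T+3|w|)}$. The part of $D$ outside the box has $|w|\ge T/4$, so its contribution is at most $e^{-3T^2/2-T^2/32+O(T)}$ in absolute value. The integral is thus positive for large $T$.
\end{proof}

\end{document}
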